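\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\supp}{supp}

\title{Almost sure uniqueness and nondegeneracy\\ for infinite-width tanh networks and Gaussian deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a two-layer network of unlimited width and deconvolving a sum of spikes are both convex problems over measures. The sharpest algorithmic guarantees for these problems assume that the solution is unique and sparse, and that its dual certificate is nondegenerate. These hypotheses have been verified mainly for well-separated signals with little noise, or in one dimension. We prove that they hold for almost every dataset, for every dimension, sample size and regularization strength, in two models: bias-free tanh networks penalized by a smooth Barron norm, and sparse deconvolution with a Gaussian kernel. No ground truth, separation or bound on the noise is assumed. Consequently, with probability one, fully corrective Frank--Wolfe converges linearly, sliding Frank--Wolfe stops after finitely many steps, and the minimum-norm interpolant is unique. The proofs combine the Pfaffian structure of the optimality conditions with functional transcendence.
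\end{abstract}

\section{Introduction}\label{sec:introduction}

Many models in machine learning are linear combinations of features drawn from a continuous family. If the number of features is left free and the $\ell_1$ norm of the coefficients is penalized, training becomes a convex problem over measures. This problem is known as a convex neural network in learning theory \cite{bengio,bach}, and as the Beurling Lasso in signal processing \cite{decastro,bredies13}. With $m$ observations, \emph{some} minimizer has at most $m$ atoms. Convexity does not tell whether there are other minimizers, whether they make the same predictions outside the sample, or how quickly one of them can be found.

The answers depend on the \emph{dual certificate}, a function on the space of features which is at most one everywhere and equals one on the support of every minimizer. In the favorable case, the features at which it equals one are linearly independent, its Hessian is negative definite at each of them, and each of them is used by the solution. We call such a problem \emph{regular}. These conditions, or close variants of them, are the standing hypotheses in the theory of fast algorithms over measures \cite{denoyelle,flinth,pieper,chizat,bredies24}. They concern the unknown solution, and so they are difficult to check in advance.

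For the ordinary Lasso, uniqueness holds with probability one when the entries of the design matrix have a joint density \cite{tibshirani}. That argument perturbs each column separately. In our setting there is a continuum of columns, all determined by the same $m$ inputs, and the columns selected by the optimizer move with the inputs. Noise in the targets is not a remedy, since regularity can fail on an open set of targets (Remark~\ref{rem:triangle}).

This paper addresses two questions:
\begin{enumerate}
\item \textit{Does training a smooth two-layer network of unlimited width single out one finite network?}
\item \textit{Is regularity a property of special signals, or does it hold for almost all data?}
\end{enumerate}

\subsubsection*{Our contribution}

We answer both questions for bias-free tanh networks, and the second also for Gaussian deconvolution. The dimension $d$, the sample size $m$ and the regularization parameter $\lambda>0$ are arbitrary throughout.
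\begin{itemize}
\item For every dataset, every minimizer has finite support, of size bounded explicitly in terms of $m$ and $d$.
\item For tanh networks, the problem is regular for every vector of targets and almost every choice of inputs. In particular, the optimal network is unique and has at most $m$ neurons.
\item For Gaussian deconvolution, the problem is regular for almost every dataset. Almost every choice of inputs gives uniqueness for all targets at once. For arbitrary inputs, including grids, the Hessian condition fails for at most finitely many bandwidths.
\item Linear convergence of fully corrective Frank--Wolfe and finite termination of sliding Frank--Wolfe therefore hold almost surely. The minimum-norm interpolant is almost surely unique, as is the nonparametric maximum likelihood estimator (NPMLE) of a multivariate Gaussian location mixture.
\end{itemize}

Section~\ref{sec:related} discusses earlier results on certificates and uniqueness. Section~\ref{sec:prelim} defines the two models and states the tools we need. The theorems are presented in Section~\ref{sec:main}, and Section~\ref{sec:conclusions} lists what remains open. All proofs are given in the Appendix.

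\section{Related Work}\label{sec:related}

In \cite{duval}, nondegeneracy of the certificate is shown to give stable recovery of the support under small noise. It has since become the main hypothesis in the analysis of algorithms. In \cite{denoyelle}, sliding Frank--Wolfe is proved to terminate if the solution is unique and the certificate is nondegenerate. Linear rates are obtained under hypotheses of the same kind for exchange methods in \cite{flinth}, and for fully corrective conditional gradient methods in \cite{pieper,bredies24}. The analysis of particle gradient descent in \cite{chizat} also requires an injectivity condition involving the derivatives of the features, which we do not address.

The known ways of verifying these hypotheses rely on additional structure. Certificates are constructed in \cite{candes,poon} for data generated by sufficiently separated spikes, with little or no noise. In \cite{schiebinger}, separation is avoided for positive signals on the line by means of Chebyshev systems. For neural networks, dual certificates are used in \cite{delgrande} to study whether all solutions of the infinite-width problem are sparse. For univariate ReLU networks, the minimum-norm interpolant is in general not unique \cite{savarese}, although penalizing the biases can restore uniqueness \cite{boursier}.

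Genericity results for semialgebraic convex programs, such as \cite{bolte}, perturb the linear part of the objective. For the dual of our problem this means perturbing the targets, which is not enough. The closest result to ours is \cite{polyanskiy}, where almost sure nondegeneracy is proved for the Gaussian NPMLE in dimension one. On the line, that estimator is always unique \cite{lindsayroeder}. In the plane it need not be \cite{soloff}; its sparsity in higher dimension is studied in \cite{han}. We know of no earlier proof of almost sure regularity for networks with a smooth activation, or for signed or multivariate Gaussian deconvolution.

Our tools come from the theory of Pfaffian functions \cite{khovanskii}. In \cite{bucarelli}, the loss of a sigmoidal network is written as a polynomial in the Pfaffian chain formed by the activations at all training inputs, which bounds the Betti numbers of its sublevel sets. We use this chain, for a single neuron, to count the maximizers of the certificate. To show that they are isolated, we use the argument by which Wang proved in 2026, from Ax's theorem \cite{ax}, that a homoscedastic Gaussian mixture has finitely many critical points. That argument is described and extended in \cite{okuno}, and the Gaussian case of our finiteness statement is essentially the same result. Isolated maximizers may still be degenerate or have dependent features. Excluding this is the subject of our main theorems.

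\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm. The terms ``null'' and ``almost every'' refer to Lebesgue measure.

\paragraph{Sparse optimization over measures ---}
Let $X=(x_1,\dots,x_m)\in(\R^d)^m$ be the inputs and $y\in\R^m$ the targets. The inputs determine a feature map $\varphi=(\varphi_1,\dots,\varphi_m):\Omega\to\R^m$. For $\lambda>0$, we minimize
\begin{equation}\label{eq:problem}
F(\mu)=\frac12|y-\Phi\mu|^2+\lambda\,\mu(\Omega),\qquad \Phi\mu=\int_\Omega\varphi\,d\mu,
\end{equation}
over finite nonnegative Borel measures $\mu$ on $\Omega$. We consider two models.

In the \emph{tanh model},
\[
\Omega=\R^d,\qquad \varphi_i(\theta)=\frac{\tanh\ip{x_i}{\theta}}{\omega(\theta)},\qquad \omega(\theta)=\sqrt{1+|\theta|^2}.
\]
The measure $\sum_j b_j\omega(\theta_j)\delta_{\theta_j}$ represents the network $x\mapsto\sum_jb_j\tanh\ip{x}{\theta_j}$. Its mass $\sum_j|b_j|\sqrt{1+|\theta_j|^2}$ is a smooth form of the path norm, or Barron norm \cite{emawu}. Since $\tanh$ is odd, requiring $b_j\ge0$ only removes the symmetry $(b_j,\theta_j)\mapsto(-b_j,-\theta_j)$.

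In the \emph{Gaussian model} with bandwidth $h>0$,
\[
\Omega=\{-1,1\}\times\R^d,\qquad \varphi_i(s,\theta)=s\exp\Big(-\frac{|x_i-\theta|^2}{2h}\Big).
\]
This is the Beurling Lasso for signed measures on $\R^d$, with the positive and negative parts placed on two copies of $\R^d$. We usually denote a point of $\Omega$ by $\theta$ and leave its sign implicit.

In both models $\varphi$ is analytic and vanishes at infinity, and $\varphi(\Omega)=-\varphi(\Omega)$.

\paragraph{Dual certificates ---}
For $q\in\R^m$, let $\eta_q=\ip{q}{\varphi}$. Minimizers of \eqref{eq:problem} exist, and $p=(y-\Phi\mu)/\lambda$ is the same for all of them (Lemma~\ref{lem:kkt}). The \emph{dual certificate} is $\eta=\eta_p$. It satisfies $\eta\le1$, and every minimizer is supported on the \emph{contact set}
\[
\mathcal C=\{\theta\in\Omega:\eta(\theta)=1\}.
\]

\begin{definition}\label{def:regular}
Problem \eqref{eq:problem} is \emph{regular} if the following conditions hold.
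\begin{itemize}
\item[(R1)] The vectors $\varphi(\theta)$, $\theta\in\mathcal C$, are linearly independent.
\item[(R2)] The Hessian $\nabla^2\eta(\theta)$ is negative definite for every $\theta\in\mathcal C$.
\item[(R3)] Every minimizer gives positive mass to every point of $\mathcal C$.
\end{itemize}
\end{definition}

Condition (R1) alone implies that the minimizer is unique and has at most $m$ atoms.

\paragraph{Pfaffian functions ---}
A \emph{Pfaffian chain} of length $\ell$ and degree $\alpha$ on $\R^n$ is a sequence of analytic functions $f_1,\dots,f_\ell$ in which each partial derivative of $f_i$ is a polynomial of degree at most $\alpha$ in the coordinates and $f_1,\dots,f_i$. A polynomial of degree at most $\beta$ in the coordinates and the chain is a Pfaffian function of format $(\alpha,\beta,\ell)$. We use the following form of Khovanskii's bound.

\begin{theorem}[\cite{khovanskii}; see {\cite[Theorem 1.2]{lotz}}]\label{th:khov}
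The common zero set of finitely many Pfaffian functions on $\R^n$, of format $(\alpha,\beta,\ell)$ in the same chain, has at most
\[
2^{\ell(\ell-1)/2+1}\,\beta\,(\alpha+2\beta-1)^{n-1}\big(n(2\alpha+2\beta-2)-\alpha+2\big)^{\ell}
\]
connected components.
\end{theorem}

A set is \emph{definable} if it is described by a first-order formula over $\R$ that uses real constants, $+$, $\times$, $<$ and $\exp$. These sets form an o-minimal structure \cite{wilkie}, which has analytic cell decomposition \cite{driesmiller} and definable choice \cite[Chapter 6]{dries}. We need the following consequences.

\begin{theorem}\label{th:omin}
\begin{itemize}
\item[(a)] A definable set is measurable, and it is null if its interior is empty. A definable subset of $\R$ with empty interior is finite.
\item[(b)] If $A\subset\R^n\times\R^{n'}$ is definable and its projection to $\R^n$ has nonempty interior, then $A$ contains the graph of an analytic map defined on an open ball of $\R^n$.
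\item[(c)] An infinite definable set contains a nonconstant analytic arc.
\end{itemize}
\end{theorem}

\paragraph{Functional transcendence ---}
For an open ball $U\subset\R^N$, let $\M(U)$ be the field of fractions of the ring of real analytic functions on $U$. Transcendence degrees are taken over $\R$.

\begin{theorem}[{\cite[Theorem 3]{ax}}]\label{th:ax}
Let $z_1,\dots,z_\rho$ be analytic on $U$, and suppose that no nontrivial rational linear combination of them is constant. If their Jacobian matrix has rank $\kappa$ over $\M(U)$, then
\[
\trdeg\R(z_1,\dots,z_\rho,e^{z_1},\dots,e^{z_\rho})\ge\rho+\kappa.
\]
\end{theorem}

\section{Main Results}\label{sec:main}

We begin with a statement that holds for all data.

\begin{theorem}[Finite support]\label{th:finite}
In both models, for all $X$, $y$ and $\lambda>0$, the contact set has at most
\[
N(m,d)=2^{m(m-1)/2}\,7^d\,(8d)^m
\]
points. Hence every minimizer of \eqref{eq:problem} is finitely supported.
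\end{theorem}

This uniform bound allows us to follow the whole contact set as the data vary. The next two theorems are our main results.

\begin{theorem}[Tanh networks]\label{th:tanh}
In the tanh model, for every $y\in\R^m$ and $\lambda>0$, problem \eqref{eq:problem} is regular for almost every $X\in(\R^d)^m$.
\end{theorem}

\begin{theorem}[Gaussian deconvolution]\label{th:gauss}
In the Gaussian model, the following statements hold.
\begin{itemize}
\item[(a)] Fix $h>0$. For almost every $X$ and every $q\in\R^m$ with $\eta_q\le1$, the vectors $\varphi(\theta)$ with $\eta_q(\theta)=1$ are linearly independent. For such $X$, condition (R1) holds for all $y$ and $\lambda$.
\item[(b)] For all $X$, $y$ and $\lambda>0$, condition (R2) holds for all but finitely many $h>0$.
\item[(c)] For all $h,\lambda>0$, problem \eqref{eq:problem} is regular for almost every $(X,y)$.
\end{itemize}
\end{theorem}

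Thus both problems are regular with probability one whenever $(X,y)$ has a joint density. For tanh networks, it is also enough that $X$ have a density and that $y$ take values in a countable set, as class labels do. The labels may depend on the inputs in any way.

The idea behind Theorem~\ref{th:tanh} is as follows. Since $\tanh'=1-\tanh^2$, the optimality conditions are algebraic once the activations are treated as known quantities. After the change of variables $\xi_i=p_ix_i$, these conditions determine the neurons, the vector $p$ and the inputs algebraically from $\xi$ and the activations. Ax's theorem then forces $\xi$ to be algebraically independent of the activations. Any degeneracy that persists on an open set of inputs must therefore survive when we keep the activations fixed and move $\xi$ freely. Near $\xi=0$, a direct computation shows that there is none.

We now turn to algorithms. A \emph{corrective sequence} consists of finitely supported measures $\mu_0=0,\mu_1,\dots$ such that $\eta_t=\ip{y-\Phi\mu_t}{\varphi}/\lambda$ equals one on $\supp\mu_t$. If $\eta_t\le1$, then $\mu_t$ is optimal and the sequence stops. Otherwise a maximizer $\vartheta_t$ of $\eta_t$ is chosen, and we require
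\[
F(\mu_{t+1})\le\min\{F(\nu):\supp\nu\subset\supp\mu_t\cup\{\vartheta_t\}\}.
\]
Fully corrective Frank--Wolfe, which adds the best neuron and refits the output weights, produces such a sequence. We call the sequence \emph{sliding} if, in addition, $\nabla\eta_t=0$ on $\supp\mu_t$ for all $t$. This holds when each step ends at a stationary point with respect to weights and positions, as in \cite{denoyelle}.

\begin{corollary}\label{cor:algo}
In both models, for every $\lambda>0$ and almost every $(X,y)$, every corrective sequence satisfies $F(\mu_t)-\min F\le C\gamma^t$ for some $C>0$ and $\gamma\in(0,1)$. Every sliding sequence reaches the unique minimizer after finitely many steps.
\end{corollary}

The deduction of these conclusions from regularity is due to \cite{pieper} and \cite{denoyelle}; our contribution is to remove the hypothesis. The results also pass to exact interpolation and to likelihood maximization.

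\begin{corollary}\label{cor:interp}
In both models, for almost every $(X,y)$, the problem $\min\{\mu(\Omega):\mu\ge0,\ \Phi\mu=y\}$ has a unique solution $\mu$, which has at most $m$ atoms. Moreover, there is a certificate $\eta_q\le1$ which equals one exactly on $\supp\mu$ and has a negative definite Hessian there.
\end{corollary}

\begin{corollary}\label{cor:npmle}
Fix $h>0$. For almost every $X\in(\R^d)^m$, exactly one probability measure $\pi$ on $\R^d$ maximizes $\sum_i\log\int e^{-|x_i-\theta|^2/(2h)}\,d\pi(\theta)$.
\end{corollary}

\subsection{Exceptional data and scope of the results}

\begin{remark}[Random targets are not enough]\label{rem:triangle}
Let $x_1,x_2,x_3$ be the vertices of an equilateral triangle on the unit circle, and let $h=3/\log256$. In the example of \cite{soloff}, the sum of the three Gaussians attains its maximum at the four points $\theta_0=0$ and $\theta_j=x_j/2$. Choose $q$ proportional to $(1,1,1)$ so that $\eta_q=1$ at these points, taken with positive sign. For
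\[
y=\lambda q+\sum_{j=0}^3a_j\varphi(\theta_j),\qquad a_j>0,
\]
Lemma~\ref{lem:kkt} shows that $\sum_ja_j\delta_{\theta_j}$ is a minimizer. Four vectors in $\R^3$ are dependent, so the same $y$ arises from infinitely many choices of $a$. These targets form an open set, because the matrix $(\varphi_i(\theta_j))_{i,j=1}^3=2^{-7/3}(3I+\mathbf 1\mathbf 1^\top)$ is invertible. Some inputs must therefore be excluded in Theorem~\ref{th:gauss}(a) and (c).
\end{remark}

\begin{remark}[Exceptional targets]
In the Gaussian model with $m=1$ and $y=\lambda$, the minimizer is zero, while $\eta(1,x_1)=1$. Hence (R3) fails for every input. Unlike in Theorem~\ref{th:tanh}, some targets must be excluded in Theorem~\ref{th:gauss}(c).
\end{remark}

\begin{remark}[Biases and constants]
The proof of Theorem~\ref{th:tanh} varies every coordinate of the inputs. It covers a bias implemented by an extra coordinate $1+\varepsilon_i$, with arbitrarily small independent Gaussian noise $\varepsilon_i$, but it does not cover a coordinate exactly equal to one. The constants in Corollary~\ref{cor:algo} depend on the data, and each step requires a global maximization of $\eta_t$. No polynomial running time is claimed.
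\end{remark}

\section{Conclusions}\label{sec:conclusions}

In the two models studied here, the usual hypotheses of sparse optimization over measures hold for almost all data. An infinite-width tanh network with a smooth Barron penalty has a single optimal solution, which is a finite network, and greedy training approaches it at a linear rate. The same holds for Gaussian deconvolution in every dimension, however close the spikes and however large the noise.

Several questions remain open. Our change of variables uses the form of the weight $\omega$, and it would be useful to treat exact biases, hard constraints on the neurons and other activations. We do not know whether almost every choice of inputs gives uniqueness for all targets at once in the tanh model, as it does in the Gaussian one. Finally, lower bounds on the curvature of the certificate and on the other constants in Definition~\ref{def:regular}, valid with high probability, would lead to a smoothed analysis of these algorithms.

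\appendix
\section{Appendix}

\subsection{Optimality conditions and algebraic independence}

The first lemma is standard. Let $D=\{q\in\R^m:\eta_q\le1\}$, which is closed and convex.

\begin{lemma}\label{lem:kkt}
Problem \eqref{eq:problem} has a minimizer. A measure $\mu$ is a minimizer if and only if $p=(y-\Phi\mu)/\lambda$ satisfies $\eta_p\le1$ on $\Omega$ and $\eta_p=1$ on $\supp\mu$. In this case, $p$ is the Euclidean projection of $y/\lambda$ onto $D$.
\end{lemma}

\begin{proof}
A minimizing sequence has bounded mass and $\varphi$ vanishes at infinity, so a minimizer exists by weak-$*$ compactness. For any $\mu,\nu$, with $p=(y-\Phi\mu)/\lambda$, expanding the square gives
\begin{equation}\label{eq:expand}
F(\nu)-F(\mu)=\frac12|\Phi\nu-\Phi\mu|^2+\lambda\int(1-\eta_p)\,d(\nu-\mu).
\end{equation}
This proves sufficiency. For necessity, take $\nu=\mu+\tau\delta_\theta$ and $\nu=(1-\tau)\mu$, and let $\tau\downarrow0$. Finally, for $q\in D$ we have $\ip{y/\lambda-p}{q-p}=\lambda^{-1}\int(\eta_q-1)\,d\mu\le0$, which characterizes the projection.
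\end{proof}

\begin{lemma}\label{lem:decouple}
Let $z_1,\dots,z_n$ be analytic on an open ball $U\subset\R^N$ with coordinates $u_1,\dots,u_N$, and let $E=\R(e^{z_1},\dots,e^{z_n})\subset\M(U)$.
\begin{itemize}
\item[(a)] If every $z_i$ is algebraic over $E$, then every $z_i$ is constant.
\item[(b)] Let $\xi_1,\dots,\xi_N\in\M(U)$. If all the $z_i$ and all the coordinates $u_i$ are algebraic over $E(\xi_1,\dots,\xi_N)$, then $\xi_1,\dots,\xi_N$ are algebraically independent over $E$.
\end{itemize}
\end{lemma}

\begin{proof}
Reorder the functions so that $z_1,\dots,z_\rho$ form a basis of their $\Q$-span modulo constants. A positive integer power of each $e^{z_i}$ is a constant times a Laurent monomial in $e^{z_1},\dots,e^{z_\rho}$. Hence $\trdeg E\le\rho$. Let $L=\R(z_1,\dots,z_\rho,e^{z_1},\dots,e^{z_\rho})$, let $V$ be the $\M(U)$-span of $dz_1,\dots,dz_\rho$, and put $\kappa=\dim V$. Theorem~\ref{th:ax} gives $\trdeg L\ge\rho+\kappa$.

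In case (a), every element of $L$ is algebraic over $E$. Thus $\kappa=0$, and all the $z_i$ are constant.

For (b), note that the differential of every element of $L$ lies in $V$. Choose $N-\kappa$ coordinates whose differentials are linearly independent modulo $V$. If an element is algebraic over a subfield of $\M(U)$, differentiating its minimal equation shows that its differential lies in the span of the differentials of that subfield. The chosen coordinates are therefore algebraically independent over $L$. It follows that
\[
\trdeg E(\xi_1,\dots,\xi_N)\ge\trdeg L(u_1,\dots,u_N)\ge\rho+N\ge\trdeg E+N. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:finite}}

\begin{proof}
At a contact point, $\eta=1$ and $\nabla\eta=0$.

In the tanh model, put $z_i=\ip{x_i}{\theta}$, $S_i=\tanh z_i$ and $\psi=\sum_ip_iS_i$. Since $\eta=\psi/\omega$, the contact conditions are
\begin{equation}\label{eq:contact}
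\psi(\theta)=\omega(\theta),\qquad \nabla\psi(\theta)=\theta/\omega(\theta).
\end{equation}
Multiplying them gives
\begin{equation}\label{eq:fixT}
\theta=\Big(\sum_ip_iS_i\Big)\Big(\sum_ip_i(1-S_i^2)x_i\Big).
\end{equation}
In the Gaussian model, fix the sign $s$ and put $z_i=-|x_i-\theta|^2/(2h)$. The contact conditions imply
\begin{equation}\label{eq:fixG}
\theta=s\sum_ip_ie^{z_i}x_i.
\end{equation}

Suppose that one of these equations has infinitely many solutions. By Theorem~\ref{th:omin}(c), it holds along a nonconstant analytic arc. On this arc, the equation places the coordinates of $\theta$, and hence the $z_i$, in the field $\R(e^{z_1},\dots,e^{z_m})$. Lemma~\ref{lem:decouple}(a) shows that the $z_i$ are constant. The same equation then shows that $\theta$ is constant, a contradiction.

Each solution is therefore a connected component of the solution set, and Theorem~\ref{th:khov} applies. The system \eqref{eq:fixT} has format $(2,3,m)$ in the chain $S_1,\dots,S_m$, so it has at most $2^{m(m-1)/2}\cdot6\cdot7^{d-1}(8d)^m$ solutions. The system \eqref{eq:fixG} has format $(2,1,m)$ in the chain $e^{z_1},\dots,e^{z_m}$. Counting both signs, it has at most $2^{m(m-1)/2}\cdot4\cdot3^{d-1}(4d)^m$ solutions. Both numbers are at most $N(m,d)$.
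\end{proof}

\subsection{Proof of Theorems \ref{th:tanh} and \ref{th:gauss}}

\subsubsection{Analytic families of solutions}\label{app:families}

Given the data, consider tuples $(p,\theta_1,\dots,\theta_k,a_1,\dots,a_k)$ in which the $\theta_j$ are distinct and
\begin{equation}\label{eq:tuple}
\eta_p\le1,\qquad \{\eta_p=1\}=\{\theta_1,\dots,\theta_k\},\qquad a_j\ge0,\qquad y-\lambda p=\sum_ja_j\varphi(\theta_j).
\end{equation}
For each $k$, this is a definable condition on the data and the tuple. By Lemma~\ref{lem:kkt} and Theorem~\ref{th:finite}, such a tuple always exists with $k\le N(m,d)$, and these tuples describe exactly the minimizers.

Condition (R1) fails when the Gram determinant of the $\varphi(\theta_j)$ vanishes. Since each $\theta_j$ maximizes $\eta$, condition (R2) fails when some $\det\nabla^2\eta(\theta_j)$ vanishes. Condition (R3) fails when some tuple has an $a_j$ equal to zero. The set of data for which any given one of the three conditions fails is thus definable.

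Now let $X$, or $h$, vary while the other data stay fixed. Suppose that a definable set $B$ of its values has nonempty interior. Split $B$ according to the finitely many values of $k$. One of the parts has nonempty interior, by Theorem~\ref{th:omin}(a). By Theorem~\ref{th:omin}(b), there are an open ball $U\subset B$ and analytic functions $p,\theta_j,a_j$ satisfying \eqref{eq:tuple} throughout $U$. We call this an \emph{analytic family}. In the Gaussian model, the signs of the $\theta_j$ are constant on $U$ by continuity.

\begin{lemma}\label{lem:linear}
Let $\R\subset E\subset\M(U)$ be a field, and let $A\in E^{n\times k}$ have analytic entries. Let $y\in\R^n$, $\lambda>0$ and $p\in\M(U)^n$. Suppose that $y-\lambda p$ lies in the column span of $A$ over $\M(U)$, and put $w=A^\top p$. Then each $p_i$ is an $E$-linear combination of $1,w_1,\dots,w_k$.
\end{lemma}

\begin{proof}
Let the columns of the submatrix $A_J$ form a basis of the column span. By the Cauchy--Binet formula, $\det(A_J^\top A_J)$ is a sum of squares of real analytic functions, not all zero, so it is nonzero. Write $y-\lambda p=A_Jb$. Multiplying by $A_J^\top$ gives
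\begin{equation}\label{eq:b}
b=(A_J^\top A_J)^{-1}(A_J^\top y-\lambda w_J),
\end{equation}
and $p=(y-A_Jb)/\lambda$ has the required form.
\end{proof}

\subsubsection{Tanh networks}

\begin{proof}[Proof of Theorem \ref{th:tanh}]
Fix $y$ and $\lambda$, and suppose that the set of inputs for which the problem is not regular is not null. It then has nonempty interior, and we obtain an analytic family on a ball $U$ of such inputs. We have $k\ge1$, since a problem with empty contact set is regular. We will find a point of $U$ at which the problem is regular.

Relabel the samples so that $p_1,\dots,p_n$ are not identically zero and $p_{n+1},\dots,p_m$ are. Since $\eta(\theta_1)=1$, we have $n\ge1$. Shrink $U$ so that $p_1,\dots,p_n$ vanish nowhere, and fix $x_{n+1},\dots,x_m$ at their values at the center of $U$. From now on, $U$ denotes the resulting ball in $\R^{nd}$, whose coordinates are the entries of $x_1,\dots,x_n$. The index $i$ ranges over $1,\dots,n$, and $p$ and $y$ are restricted to these indices. All identities are in $\M(U)$, so ``nonzero'' means ``not identically zero''.

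Define
\[
z_{ij}=\ip{x_i}{\theta_j},\qquad S_{ij}=\tanh z_{ij},\qquad T_{ij}=1-S_{ij}^2,\qquad E=\R(e^{z_{ij}}:i\le n,\ j\le k).
\]
The matrices $S$ and $T$ have entries in $E$, and each $T_{ij}$ is a positive function. Put also
\[
\xi_i=p_ix_i,\qquad v_j=\sum_iT_{ij}\xi_i,\qquad \omega_j=\omega(\theta_j),\qquad b_j=a_j/\omega_j.
\]
Equations \eqref{eq:contact} and \eqref{eq:tuple} become
\begin{equation}\label{eq:system}
\sum_ip_iS_{ij}=\omega_j,\qquad \theta_j=\omega_jv_j,\qquad y-\lambda p=Sb.
\end{equation}
Since $\omega_j^2=1+|\theta_j|^2$, we also have
\begin{equation}\label{eq:omega}
\omega_j^2\,(1-|v_j|^2)=1.
\end{equation}

\medskip\noindent\textbf{Step 1: the entries of $\xi$ are algebraically independent over $E$.}
Lemma~\ref{lem:linear}, applied to $A=S$, gives
\begin{equation}\label{eq:p}
p_i=c_{i0}+\sum_{j=1}^kc_{ij}\omega_j,\qquad c_{i0},\dots,c_{ik}\in E.
\end{equation}
By \eqref{eq:omega}, each $\omega_j$ is algebraic over $E(\xi)$. The same then holds, in turn, for $\theta_j$, $p_i$, $x_i=\xi_i/p_i$ and $z_{ij}$. The number of entries of $\xi$ is $nd$, the dimension of $U$. The claim follows from Lemma~\ref{lem:decouple}(b).

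We may thus regard $E[\xi]$ as a polynomial ring in $nd$ indeterminates. The polynomial $1-|v_j|^2$ has constant term one, so the binomial series gives it an inverse square root in the ring $E[[\xi]]$ of formal power series. The field $K=E(\xi)(\omega_1,\dots,\omega_k)$ is a splitting field of $\prod_j\big((1-|v_j|^2)Y^2-1\big)$ over $E(\xi)$. It therefore embeds, over $E(\xi)$, into the field of fractions of $E[[\xi]]$. We fix an embedding and identify $K$ with its image. Then
\begin{equation}\label{eq:series}
\omega_j=\varepsilon_j(1-|v_j|^2)^{-1/2}\in E[[\xi]],\qquad \varepsilon_j\in\{-1,1\},
\end{equation}
and $p_i\in E[[\xi]]$ by \eqref{eq:p}.

\medskip\noindent\textbf{Step 2: for each row $r$, the elements $T_{r1}^2,\dots,T_{rk}^2$ are distinct.}
Suppose that $T_{rj}^2=T_{rj'}^2$ with $j\ne j'$. Then $|z_{rj}|=|z_{rj'}|$ at every point of $U$, so $z_{rj}=\pm z_{rj'}$ by analyticity. Multiplying by $p_r$ and using \eqref{eq:system}, we get
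\[
\omega_j\ip{\xi_r}{v_j}=\pm\,\omega_{j'}\ip{\xi_r}{v_{j'}}.
\]
Compare the terms of degree two in $\xi$, using \eqref{eq:series}. For some $\varepsilon\in\{-1,1\}$,
\[
\sum_i(T_{ij}-\varepsilon T_{ij'})\ip{\xi_r}{\xi_i}=0.
\]
The polynomials $\ip{\xi_r}{\xi_i}$, $i\le n$, are linearly independent over $E$, so $T_{ij}=\varepsilon T_{ij'}$ for all $i$. These are positive functions on $U$, so $\varepsilon=1$ and $v_j=v_{j'}$. The functions $\omega_j$ and $\omega_{j'}$ are also positive, so \eqref{eq:omega} gives $\omega_j=\omega_{j'}$. Hence $\theta_j=\theta_{j'}$, a contradiction.

\medskip\noindent\textbf{Step 3: restriction to one variable.}
Let $e_1$ be the first basis vector of $\R^d$. For a row $r$, let $\pi_r:E[[\xi]]\to E[[\tau]]$ be the homomorphism of $E$-algebras that substitutes $\xi_r=\tau e_1$ and $\xi_i=0$ for $i\ne r$. Then
\[
\pi_r(\omega_j)=\varepsilon_j\sum_{l\ge0}\binom{2l}{l}4^{-l}\,T_{rj}^{2l}\,\tau^{2l}.
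\]
We claim that
\begin{equation}\label{eq:indep}
1,\ \pi_r(\omega_1),\ \dots,\ \pi_r(\omega_k)\quad\text{are linearly independent over }E.
\end{equation}
Indeed, a relation $c_0+\sum_jc_j\pi_r(\omega_j)=0$ gives $\sum_jc_j\varepsilon_jT_{rj}^{2l}=0$ for $l=1,\dots,k$. The $T_{rj}^2$ are nonzero and distinct, so this Vandermonde system forces $c_1=\dots=c_k=0$, and then $c_0=0$. In particular, $1,\omega_1,\dots,\omega_k$ are linearly independent over $E$.

\medskip\noindent\textbf{Step 4: independence of the features and positivity of the masses.}
Suppose that $S$ has rank less than $k$. Its entries lie in $E$, so $S\alpha=0$ for some nonzero $\alpha\in E^k$. By \eqref{eq:system},
\[
\sum_j\alpha_j\omega_j=p^\top S\alpha=0,
\]
which contradicts Step 3. Hence $S$ has rank $k$, and $\det(S^\top S)\ne0$.

Formula \eqref{eq:b} now applies with $A_J=S$. It expresses $b_j$ as an $E$-linear combination of $1,\omega_1,\dots,\omega_k$, in which the coefficient of $\omega_j$ is $-\lambda[(S^\top S)^{-1}]_{jj}$. This coefficient is negative wherever $S$ has full column rank, so it is a nonzero element of $E$. By Step 3, $b_j\ne0$.

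\medskip\noindent\textbf{Step 5: the Hessians.}
At $\theta_j$, the function $\omega-\psi$ and its gradient vanish. Since $1-\eta=(\omega-\psi)/\omega$, we have $-\nabla^2\eta(\theta_j)=\nabla^2(\omega-\psi)(\theta_j)/\omega_j$. Moreover,
\[
\nabla^2\omega(\theta_j)=\frac{I-v_jv_j^\top}{\omega_j},\qquad \nabla^2\psi(\theta_j)=-2\sum_ip_iS_{ij}T_{ij}\,x_ix_i^\top.
\]
Therefore
\[
H_j:=-\omega_j^2\,\nabla^2\eta(\theta_j)=I-v_jv_j^\top+2\omega_j\sum_iS_{ij}T_{ij}\,\frac{\xi_i\xi_i^\top}{p_i}.
\]
We cannot simply set $\xi=0$, because some of the series $p_i$ might have no constant term. However, the constant term of $\sum_ip_iS_{i1}=\omega_1$ is $\varepsilon_1\neq0$. We can thus choose a row $r$ for which $p_r$ has a nonzero constant term.

Each $p_i$ is nonzero, so its coefficients in \eqref{eq:p} are not all zero. By \eqref{eq:indep}, $\pi_r(p_i)\ne0$ for every $i$. Hence $\pi_r$ extends to a homomorphism from $E[[\xi]][1/p_1,\dots,1/p_n]$ to the field of formal Laurent series in $\tau$. It sends the terms of the sum with $i\ne r$ to zero, and so
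\[
\pi_r(H_j)=I+\tau^2\Big(-T_{rj}^2+2S_{rj}T_{rj}\,\frac{\pi_r(\omega_j)}{\pi_r(p_r)}\Big)e_1e_1^\top.
\]
The expression in parentheses is a power series, since $\pi_r(p_r)$ is a unit of $E[[\tau]]$. Thus $\pi_r(\det H_j)$ has constant term one, and $\det H_j\ne0$.

\medskip
We have shown that none of the analytic functions $\det(S^\top S)$, $b_j$ and $\det H_j$ vanishes identically on $U$. Their product is therefore nonzero at some point of $U$. At that point the columns of $S$ are independent. Since $\varphi_i(\theta_j)=S_{ij}/\omega_j$ for $i\le n$, so are the vectors $\varphi(\theta_j)$, and (R1) holds. The Hessians are nonsingular, which gives (R2). The masses $a_j=\omega_jb_j$ of the unique minimizer are positive, which gives (R3). This contradicts the choice of $U$.
\end{proof}

\subsubsection{Gaussian deconvolution}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
(a) Call $X$ bad if there are $q$ with $\eta_q\le1$ and distinct points $\theta_1,\dots,\theta_k$ with $\eta_q(\theta_j)=1$ whose features are linearly dependent. We may require $k\le m+1$, so the bad set is definable. Suppose that it is not null. By Theorem~\ref{th:omin}, for some $k$ we can choose $q$ and the $\theta_j$ as analytic functions of $X$ on a ball. The positions of the $\theta_j$ in $\R^d$ are distinct, because $\eta_q(-s,\theta)=-\eta_q(s,\theta)$.

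Let $\mathcal I$ be the set of indices $i$ for which $q_i$ is not identically zero. It is nonempty, and after shrinking the ball these $q_i$ vanish nowhere. The matrix $A=(\varphi_i(\theta_j))_{i\in\mathcal I,\,j\le k}$ has a nontrivial kernel at every point, and
\[
\sum_{i\in\mathcal I}q_iA_{ij}=1\qquad(j=1,\dots,k).
\]
Let $\partial$ be the derivative with respect to the $l$-th coordinate $x_{rl}$ of $x_r$, where $r\in\mathcal I$. The term containing $\partial\theta_j$ vanishes because $\nabla\eta_q(\theta_j)=0$. We obtain
\[
\sum_{i\in\mathcal I}(\partial q_i)A_{ij}+\frac{q_r}{h}A_{rj}(\theta_{jl}-x_{rl})=0.
\]
Fix a point of the ball and take $\alpha\in\ker A$. Multiplying by $\alpha_j$ and summing over $j$ gives $\sum_jA_{rj}\theta_{jl}\alpha_j=0$, for every $r\in\mathcal I$ and $l\le d$. Thus $\ker A$ is invariant under each matrix $\operatorname{diag}(\theta_{1l},\dots,\theta_{kl})$. It follows that $(P(\theta_j)\alpha_j)_j\in\ker A$ for every polynomial $P$ on $\R^d$.

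Choose $\alpha\in\ker A$ and $j$ with $\alpha_j\ne0$, and let $P$ equal one at $\theta_j$ and zero at the other positions. We conclude that the $j$-th column of $A$ is zero. This is impossible, since a Gaussian never vanishes.

\medskip
(b) Fix $X$, $y$ and $\lambda$, and suppose that (R2) fails for infinitely many $h$. By Theorem~\ref{th:omin}(a) and Section~\ref{app:families}, there is an analytic family on an interval of such bandwidths. Put
\[
z_{ij}=-\frac{|x_i-\theta_j|^2}{2h},\qquad E=\R(e^{z_{ij}}:i\le m,\ j\le k),\qquad A=(\varphi_i(\theta_j))\in E^{m\times k}.
\]
All entries of $A^\top p$ equal one, so $p\in E^m$ by Lemma~\ref{lem:linear}. Equation \eqref{eq:fixG} gives $\theta_j\in E^d$, and hence $z_{ij}\in E(h)$. By Lemma~\ref{lem:decouple}(b), with $N=1$ and $\xi_1=h$, the function $h$ is transcendental over $E$. Differentiating $\eta$ twice gives
\[
-h^2\nabla^2\eta(\theta_j)=hI-\sum_ip_iA_{ij}(x_i-\theta_j)(x_i-\theta_j)^\top.
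\]
The determinant of the right-hand side is a monic polynomial in $h$ with coefficients in $E$, so it is not identically zero on the interval. At some point all $k$ determinants are nonzero. There (R2) holds, a contradiction.

\medskip
(c) Fix $h$ and $\lambda$. The exceptional sets are definable, so Fubini's theorem applies to them. Condition (R1) holds almost everywhere by (a).

For $t>0$, rescaling $\theta$ turns the problem with inputs $tX$ and bandwidth $h$ into the problem with inputs $X$ and bandwidth $h/t^2$. By (b), for each $y$, every ray from the origin contains only finitely many inputs at which (R2) fails. Integrating in polar coordinates shows that (R2) holds almost everywhere.

Finally, fix $X$ as in (a). For any $y$, let $\mu$ be the minimizer and let $\theta_1,\dots,\theta_k$ be the contact points. For $\epsilon>0$, consider
\[
y_\epsilon=y+\epsilon\sum_j\varphi(\theta_j),\qquad \mu_\epsilon=\mu+\epsilon\sum_j\delta_{\theta_j}.
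\]
The residual is unchanged. By Lemma~\ref{lem:kkt} and (R1), $\mu_\epsilon$ is the unique minimizer for $y_\epsilon$, with the same contact set. Thus (R3) holds for $y_\epsilon$. The set of targets for which (R3) fails has empty interior, and it is null by Theorem~\ref{th:omin}(a).
\end{proof}

\subsection{Proof of Corollary \ref{cor:algo}}

\begin{proof}
By Theorems~\ref{th:tanh} and~\ref{th:gauss} and Fubini's theorem, we may assume that the problem is regular. We follow the arguments of \cite{denoyelle,pieper}, adapted to our unbounded domain. Let $\mu^*=\sum_ja_j\delta_{\theta_j}$ be the minimizer. There is nothing to prove if the sequence stops, so suppose that it does not. Then $\mu^*\ne0$. Put
\[
g_t=F(\mu_t)-F(\mu^*),\qquad p_t=(y-\Phi\mu_t)/\lambda,\qquad M_t=\max\eta_t-1>0.
\]
Below, $c$ and $C$ denote positive constants that do not depend on $t$.

Identity \eqref{eq:expand}, with $\mu=\mu_t$ and $\nu=\mu^*$, gives $g_t\le\lambda\mu^*(\Omega)M_t$. With $\nu=\mu_t+\tau\delta_{\vartheta_t}$ and the best $\tau>0$, it gives $g_{t+1}\le g_t-cM_t^2$. Together these imply $g_t\to0$. With $\mu=\mu^*$ and $\nu=\mu_t$, the identity reads
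\begin{equation}\label{eq:gap}
g_t=\frac{\lambda^2}{2}|p_t-p|^2+\lambda\int(1-\eta)\,d\mu_t.
\end{equation}
Hence $|p_t-p|\le C\sqrt{g_t}$. In particular, $\eta_t\to\eta$ uniformly on $\Omega$, and in $C^2$ on compact sets.

By (R2), there are disjoint closed balls $B_j$, centered at the $\theta_j$, on which $\eta$ is strongly concave. Since $\eta$ vanishes at infinity, its supremum outside these balls is less than one. For large $t$, we therefore have $\nabla^2\eta_t\preceq-cI$ on each $B_j$, and $\eta_t<1$ outside their union. This union then contains $\supp\mu_t$ and $\vartheta_t$.

On $B_j$ we have $1-\eta\ge c|\theta-\theta_j|^2$. Moreover, $\mu_t(\Omega)\le F(0)/\lambda$. By \eqref{eq:gap} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cluster}
\int_{B_j}|\varphi-\varphi(\theta_j)|\,d\mu_t\le C\sqrt{g_t}.
\end{equation}
Since $\Phi\mu_t\to\Phi\mu^*$, it follows that $\sum_j(\mu_t(B_j)-a_j)\varphi(\theta_j)\to0$. By (R1) and (R3), $\mu_t(B_j)\to a_j>0$.

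Suppose that the sequence is sliding. For large $t$, each $B_j$ contains a point of $\supp\mu_t$, where $\eta_t=1$ and $\nabla\eta_t=0$. By concavity, $\eta_t\le1$ on every $B_j$, and hence on $\Omega$. This contradicts $M_t>0$, so a sliding sequence must stop.

For a general corrective sequence and large $t$, let $B_j$ be the ball containing $\vartheta_t$. Since $\nabla\eta_t(\vartheta_t)=0$ and $\nabla\eta(\theta_j)=0$, strong concavity gives
\[
c\,|\vartheta_t-\theta_j|\le|\nabla\eta_t(\theta_j)|\le C|p_t-p|.
\]
Together with \eqref{eq:cluster}, this shows that $\Delta=\mu_t(B_j)\delta_{\vartheta_t}-\mu_t|_{B_j}$ satisfies $|\Phi\Delta|^2\le Cg_t$. For $\tau\in[0,1]$, the measure $\mu_t+\tau\Delta$ is nonnegative and supported on $\supp\mu_t\cup\{\vartheta_t\}$. By \eqref{eq:expand},
\[
g_{t+1}\le g_t-\tau\lambda\,\mu_t(B_j)M_t+\frac{\tau^2}{2}|\Phi\Delta|^2\le(1-c\tau+C\tau^2)\,g_t.
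\]
For a small fixed $\tau$, the factor on the right is less than one. Enlarging the constant to cover the finitely many initial steps completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:interp}}

\begin{proof}
For almost every $X$, the first coordinates $x_{11},\dots,x_{m1}$ are nonzero and have distinct absolute values. The functions $\varphi_1,\dots,\varphi_m$ are then linearly independent. To see this, restrict a linear relation to $\theta=\tau e_1$. After removing a common nonzero factor and rescaling the coefficients, it reads $\sum_ic_i\tanh(x_{i1}\tau)=0$ or $\sum_ic_ie^{x_{i1}\tau/h}=0$. Taylor expansion gives $\sum_ic_ix_{i1}^l=0$ for infinitely many $l$. If some $c_i$ were nonzero, the term with the largest $|x_{i1}|$ among these would dominate the sum. Hence $c=0$.

Fix such an $X$, and assume also that the set $B$ of targets for which \eqref{eq:problem} with $\lambda=1$ is not regular is null. This holds for almost every $X$. Let $\Pi_D$ be the projection onto $D$. The map $y'\mapsto y'-\Pi_D(y')$ is Lipschitz, so the image $B'$ of $B$ under this map is null.

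The set $\varphi(\Omega)$ is symmetric and spans $\R^m$. Hence
\[
J(y)=\min\{\mu(\Omega):\mu\ge0,\ \Phi\mu=y\}
\]
is finite, convex and positively homogeneous; the minimum is attained by weak-$*$ compactness. Take $y\notin B'$, and let $q$ be a subgradient of $J$ at $y$. Then $\ip{q}{y}=J(y)$ and $\eta_q(\theta)\le J(\varphi(\theta))\le1$. Every optimal interpolant $\mu$ thus satisfies $\int(1-\eta_q)\,d\mu=0$.

By Lemma~\ref{lem:kkt}, every such $\mu$ minimizes \eqref{eq:problem} for the targets $y'=y+q$ and $\lambda=1$, with certificate $\eta_q$, and $q=\Pi_D(y')$. Since $y=y'-\Pi_D(y')$ is not in $B'$, we have $y'\notin B$. The problem with targets $y'$ is therefore regular, which proves all the assertions.
\end{proof}

\subsection{Proof of Corollary \ref{cor:npmle}}

\begin{proof}
Regard $\pi$ as a measure on the positive copy of $\R^d$ in $\Omega$. By weak-$*$ compactness, a maximizer exists among the measures of mass at most one, and by scaling it has mass one. Strict concavity of the logarithm shows that $f=\Phi\pi$ is the same for all maximizers.

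Put $q_i=1/(mf_i)$. Differentiating the objective along $(1-\tau)\pi+\tau\delta_\theta$ at $\tau=0$ gives $\eta_q\le1$ on the positive copy. On the other copy $\eta_q$ is negative. Since $\int\eta_q\,d\pi=1$, every maximizer is supported on $\{\eta_q=1\}$. For $X$ as in Theorem~\ref{th:gauss}(a), the features of these points are linearly independent, so the equation $\Phi\pi=f$ determines $\pi$.
\end{proof}

\end{document}
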